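# Randomized Secant Path Following for Homogeneous Systems at a Cost Polylogarithmic in the Residual and the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpha theory describes Newton and Secant methods near a zero, and the path following algorithms built on it have cost bounds polynomial in the condition number. We show that a polylogarithmic dependence is possible. Let $f$ be any system of $n$ complex forms in $n+1$ variables, of degree at most $d$ and bounded by $1$ on the unit sphere, and let $\kappa$ be the ratio of the largest degree to the smallest. In exact arithmetic, a randomized Secant method finds a unit vector with residual at most $\varepsilon$ using $O(\kappa n^3\log^2(2nd/\varepsilon))$ evaluations of $f$ in expectation. If all zeros are simple with condition number at most $\mu$, it comes within $\delta$ of a zero with probability at least $3/4$ after $O(\kappa n^3\log^2(2nd\mu/\delta))$ evaluations. Without a condition bound, coming close to a zero can require exponentially many evaluations.

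*AMS subject classification:* 65H10, 65H20, 65Y20.
*Key words:* Alpha theory, Secant method, polynomial systems, path following, condition number.

## 1. Introduction

Our problem is to find one solution $x\in\mathbb P^n$ of
$$f(x)=0,\tag{1}$$
where $f=(f_1,\dots,f_n)$ consists of complex forms of known degrees $d_i\ge1$ in $x=(x_0,\dots,x_n)$. Put
$$d=\max_i d_i,\qquad \kappa=d/\min_i d_i,\qquad B=d_1\cdots d_n,$$
and let $N$ be the total number of coefficients. A solution always exists, and a generic system has $B$ of them. Distances in $\mathbb P^n$ are angles. The input is scaled so that
$$\|f\|:=\max_i\max_{\|x\|=1}|f_i(x)|\le1 .$$
The condition number of a simple zero $\zeta$ with $\|\zeta\|=1$ is
$$\mu(f,\zeta)=\big\|(Df(\zeta)|_{\zeta^\perp})^{-1}\big\| .$$
If $f$ has Weyl norm $1$, then $\|f\|\le1$ and $\mu(f,\zeta)$ is at most the Shub–Smale condition number [6].

Alpha theory settles the local part of (1): Newton's method converges quadratically in a ball of radius proportional to $1/\gamma$ about a simple zero [6]. Yakoubsohn [17] developed a corresponding theory for Secant maps and applied it to path following. Kim [11] proposed weaker contraction conditions, arguing that Secant maps should have nearly the same guarantees as Newton's. These results leave open the cost of reaching the ball of convergence.

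For Newton's method that cost has been studied extensively. Beltrán and Pardo [4] obtained a polynomial average bound for Gaussian systems, and Lairez [12] reduced the average number of steps to a polynomial in $n$ and $d$. Bürgisser, Cucker and Lairez [8] treated black box equations composed with independent random unitary maps. For a fixed system, Bürgisser and Cucker [7] proved a bound of $O(d^3nN\mu_{\max}^2)$ expected steps. They also proved a bound proportional to $1/\sigma$ for Gaussian perturbations of size $\sigma$. Beltrán and Shub [5] showed that there are paths whose cost is logarithmic in the condition number, but their construction uses the zero being sought. Elimination methods [14] avoid condition numbers at a cost polynomial in $B$. To our knowledge, no earlier algorithm for general systems has cost polynomial in both $N$ and $\log\mu$.

The aim of this paper is to give such an algorithm using function values only. For every $f$ with $\|f\|\le1$, singular or not, it reaches residual $\varepsilon$ after an expected number
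$$O\big(\kappa n^3\log^2(2nd/\varepsilon)\big)\tag{2}$$
of evaluations, and the remaining work is polynomial in (2). As consequences, the factors $\mu_{\max}^2$ and $1/\sigma$ are replaced by squared logarithms, with constant success probability. For equal degrees, the dependence on the degree is also polylogarithmic.

The method follows a zero of $g+sf$, with $g$ random, along a ray in the $s$-plane. The solution curve has $B$ sheets but only $O(\kappa n^2B)$ branch points. A random sheet is therefore holomorphic on a whole sector of angle about $1/(\kappa n^2)$, however badly conditioned $f$ is. Extrapolation of order $m$ then predicts the path with error $2^{-\Omega(m)}$, and the condition number affects only the choice of $m$.

In one variable, sectors free of critical values and iterations of high order go back to Shub and Smale [15]; see also Kim, Martens and Sutherland [10]. Extrapolating predictors are classical [1], and Telen, Van Barel and Verschelde [16] choose steps by estimating the nearest branch point. What we add is the count over sectors in $n$ variables, a uniform bound on the chosen sheet, and the resulting complexity theorem.

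Section 2 contains the local estimates and the facts needed about Gaussian systems. Section 3 studies continuation over sectors. Section 4 gives the iteration and the main theorems. Section 5 shows that, for distance to a zero, the condition bound cannot be dropped. Section 6 concludes.

## 2. Basic Analysis

Let $F:\mathbb C^n\to\mathbb C^n$ be a polynomial map with a simple zero $w$. Write
$$DF(w)^{-1}F(w+v)=v+R(v),\qquad R=\sum_{k\ge2}P_k,$$
with $P_k$ homogeneous of degree $k$. Smale's invariant is
$$\gamma(F,w)=\sup_{k\ge2}\max_{\|v\|=1}\|P_k(v)\|^{1/(k-1)}.$$
For $\gamma\ge\gamma(F,w)$, summing a geometric series gives
$$\|R(v)\|\le2\gamma\|v\|^2\qquad\text{if }\gamma\|v\|\le\tfrac12 .\tag{3}$$

**Lemma 2.1.** *(a) For any system $f$ of the given degrees, $|f_i(x+v)|\le3\|f\|\,\|x\|^{d_i}$ when $\|v\|\le\|x\|/d$. Moreover, $f_i$ is $3d\|f\|$-Lipschitz on the unit ball.*

*(b) If $\|DF(w)^{-1}F(w+v)\|\le M$ for $\|v\|\le1/d$, then $\gamma(F,w)\le Md^2$.*

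*Proof.* Part (a) follows from $(1+1/d)^d<3$ and Cauchy's estimate. In (b), Cauchy's estimate gives $\|P_k(v)\|\le Md^k\|v\|^k$. Applied to the linear term, it gives $Md\ge1$. Hence $Md^k\le(Md^2)^{k-1}$. ∎

For $n>1$, the two-point operator of [11, 17] is an average of Jacobians. We use instead the Secant map on $n+1$ points, which needs no derivatives.

**Definition 2.2.** For $\eta>0$, let $[y;\eta]F$ be the matrix with columns $(F(y+\eta e_i)-F(y))/\eta$, and set
$$S_\eta(F,y)=y-([y;\eta]F)^{-1}F(y).$$

The next lemma is a standard finite difference estimate [9], written in terms of $\gamma$.

**Lemma 2.3.** *If $\gamma\ge\gamma(F,w)$, $\|y-w\|\le\eta$ and $20\sqrt n\,\gamma\eta\le1$, then $S_\eta(F,y)$ is defined and*
$$\|S_\eta(F,y)-w\|\le24\sqrt n\,\gamma\eta^2 .$$

*Proof.* We may assume $w=0$ and $DF(w)=I$. Put $A=[y;\eta]F$. By (3), each column of $A-I$ has norm at most $(8\gamma\eta^2+2\gamma\eta^2)/\eta$. Thus $\|A-I\|\le10\sqrt n\,\gamma\eta\le\frac12$. The claim follows from $S_\eta(F,y)=A^{-1}\big((A-I)y-R(y)\big)$. ∎

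A *Gaussian system* is
$$g_i(x)=\sum_{|\alpha|=d_i}\sqrt{d_i!/\alpha!}\;c_{i\alpha}x^\alpha ,$$
where the $c_{i\alpha}$ are independent standard complex Gaussians. Its law is unitarily invariant. At a unit vector $x$, the values $g_i(x)$ and the entries of $Dg(x)|_{x^\perp}$ in an orthonormal basis are independent. The values have variance $1$, and the entries in row $i$ have variance $d_i$.

**Lemma 2.4.** *Let $g$ be Gaussian.*

*(a) $\Pr(\|g\|>10nd)\le1/20$.*

*(b) For every fixed system $f$, of any norm, $G=f+g$ almost surely has exactly $B$ zeros, all simple, and*
$$\mathbb E\sum_{G(x)=0}\mu(G,x)^2\le nB .$$

Up to the constant, (b) is due to [7]; see also [2]. We include a short proof.

*Proof.* (a) The unit sphere has a $1/(6d)$-net with at most $(13d)^{2n+2}$ points. By Lemma 2.1(a), $\|g\|$ is at most twice the maximum of the $|g_i|$ on the net. The probability is therefore at most $n(13d)^{2n+2}e^{-25n^2d^2}<1/20$.

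(b) The first assertion holds because $G$ has a density. Let $A_x=DG(x)|_{x^\perp}$, and let $p_x$ be the density of $G(x)$ at $0$. Since $A_x$ and $G(x)$ are independent, the Rice formula [3, Ch. 6] reads
$$\mathbb E\sum_{G(x)=0}\phi(A_x)=\int_{\mathbb P^n}p_x\,\mathbb E\big[|\det A_x|^2\phi(A_x)\big]\,dx$$
for nonnegative functions $\phi$ of the singular values.

Let $C_{ij}$ be the cofactors of $A_x$. Given all rows but the $i$-th, $\det A_x$ has variance $d_i\sum_j|C_{ij}|^2$. Hence
$$\mathbb E\big[|\det A_x|^2\|A_x^{-1}\|^2\big]\le\sum_{i,j}\mathbb E|C_{ij}|^2\le n\,\mathbb E|\det A_x|^2 .$$
Now compare with the case $\phi=1$, in which the integral equals $B$. ∎

We also need the sampling theorem of Beltrán and Pardo.

**Lemma 2.5** ([4])**.** *Draw a standard complex Gaussian $n\times(n+1)$ matrix $A$ and a uniform unit vector $\zeta$ in its kernel. Put*
$$g_i(x)=\sqrt{d_i}\,\langle x,\zeta\rangle^{d_i-1}(Ax)_i+b_i(x).$$
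*Here $b$ is an independent Gaussian system in orthonormal coordinates with $\zeta=e_0$, from which the monomials divisible by $x_0^{d_i-1}$ have been removed. Then $g$ is a Gaussian system, and, given $g$, the point $\zeta$ is uniform among its $B$ zeros.*

## 3. Continuation over Sectors

Fix
$$K=\lceil40\kappa n^2\rceil,\qquad r=\frac{\pi}{2K},\qquad \theta_j=\frac{2\pi j}K\quad(1\le j\le K).$$
The exponential maps the strips $T_j=\{\tau:|\operatorname{Im}\tau-\theta_j|<2r\}$ onto $K$ disjoint open sectors.

**Definition 3.1.** Let $\zeta$ be a zero of $g$. The pair $(\zeta,j)$ is *regular* if there is a holomorphic map $w:T_j\to\mathbb C^n$ such that $x(\tau)=(1,w(\tau))$ is a simple zero of $g+e^\tau f$ for every $\tau\in T_j$, and $x(\tau)\to\zeta$ in $\mathbb P^n$ as $\operatorname{Re}\tau\to-\infty$.

By the implicit function theorem, two such maps on $T_j$ that agree at one point agree everywhere. Different starting zeros therefore give different zeros at each $\tau$.

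**Lemma 3.2.** *For every $f$ and almost every $g$, at most $4\kappa n^2B$ of the $KB$ pairs $(\zeta,j)$ are not regular.*

*Proof.* Write $G=g+sf$ and
$$\Gamma=\{(s,x)\in\mathbb C\times\mathbb P^n:G(x)=0\}.$$
The map $g\mapsto g(x)$ is onto for each $x\ne0$. By Sard's theorem, for almost every $g$ the equations of $\Gamma$ have rank $n$ everywhere on $\Gamma$, so $\Gamma$ is a smooth curve. We may also assume that $g$ has $B$ simple zeros, none with $x_0=0$. Discard the components of $\Gamma$ on which $s$ is constant. On what remains, $s:\Gamma\to\mathbb C$ is a proper holomorphic map of degree $B$, and every component maps onto $\mathbb C$.

Let $J_k$ be the minor of $D_xG$ that omits column $k$, for $0\le k\le n$. Euler's identity gives $D_xG(x)x=0$ on $\Gamma$, and hence
$$x_kJ_0=\pm x_0J_k\quad\text{on }\Gamma.\tag{4}$$
It also shows that $J_0\ne0$ exactly at the simple zeros with $x_0\ne0$. In particular $J_0\ne0$ over $s=0$, so the zeros of $J_0$ on $\Gamma$ are isolated.

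On $\mathbb P^1\times\mathbb P^n$, the equation $G_i$ has bidegree $(1,d_i)$ and $J_0$ has bidegree $(n,\sum_i(d_i-1))$. The multihomogeneous Bézout number bounds the number of isolated solutions, counted with multiplicity [13]. So the total order of vanishing of $J_0$ on $\Gamma$ is at most
$$nB+\sum_i(d_i-1)\cdot\sum_i\frac B{d_i}\le2\kappa n^2B.\tag{5}$$

Consider a point of $\Gamma$ at which $s$ has local degree $e$, and a chart $x_k=1$ containing it. The signed maximal minors of the Jacobian of $G$, taken with respect to $s$ and the chart coordinates, form a nonvanishing vector field tangent to $\Gamma$. Its $s$-component is $\pm J_k$. Thus $J_k$ vanishes to order $e-1$ at the point, and by (4), $J_0$ vanishes to order at least $e-1$.

Let $V$ be a connected component of the part of $\Gamma$ over one sector, and let $\nu$ be its degree. Exactly $\nu$ of the $B$ local branches at $s=0$ enter $V$. The sector is simply connected and $\chi(V)\le1$, so the Riemann–Hurwitz formula gives
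$$\sum_V(e-1)=\nu-\chi(V)\ge\nu-1.$$
If $J_0$ has no zero on $V$, then $\nu=1$ and $V$ gives a regular pair. Otherwise $J_0$ has at least $\max(1,\nu-1)\ge\nu/2$ zeros on $V$, counted with multiplicity. The number of irregular pairs is therefore at most twice (5). ∎

Next we bound the size and the conditioning of a regular sheet. For a simple zero $x=(1,w)$ of a system $G$, let $G'$ be the Jacobian of $w\mapsto G(1,w)$ at that zero, and put
$$\psi(G,x)=\max_i\|x\|^{d_i}\,\|(G')^{-1}e_i\| .$$
With $\hat x=x/\|x\|$, we have
$$\psi(G,x)\le\|x\|^2\mu(G,\hat x).\tag{6}$$
Indeed, $v=\|x\|^{d_i}(G')^{-1}e_i$ satisfies $DG(\hat x)(0,v)=\|x\|e_i$. So the component of $(0,v)$ orthogonal to $x$ has norm at most $\mu(G,\hat x)\|x\|$. Its squared norm is $\|v\|^2-|\langle v,w\rangle|^2/\|x\|^2\ge\|v\|^2/\|x\|^2$, which gives (6).

From now on we make three independent random choices:

- a Haar unitary matrix $U$, after which $f$ is replaced by $f\circ U$;
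- a pair $(g,\zeta)$ as in Lemma 2.5;
- a uniform index $j\in\{1,\dots,K\}$.

For a regular pair, write $\psi(\tau)=\psi(g+e^\tau f,x(\tau))$. Put $\Lambda=320n/r$.

**Theorem 3.3** (Sector theorem)**.** *For every input $f$, with probability at least $3/4$, we have $\|g\|\le10nd$, the pair $(\zeta,j)$ is regular, and*
$$\|x(\tau)\|+\psi(\tau)^{1/2}\le\Lambda\big(1+(\operatorname{Re}\tau)^2\big)\qquad\text{whenever }|\operatorname{Im}\tau-\theta_j|\le r.\tag{7}$$

*Proof.* The first two properties fail with probabilities at most $1/20$ and $1/10$, by Lemmas 2.4(a) and 3.2.

Fix $\tau$ and let $G=g+e^\tau f$. Because of $U$, the law of $G$ is unitarily invariant. A uniformly chosen zero of $G$ is therefore uniform in $\mathbb P^n$ and independent of its condition number. A uniform unit vector satisfies $\Pr(|\hat x_0|\le t)\le nt^2$, so $\|x\|=1/|\hat x_0|$ has mean at most $2\sqrt n$. By (6), Lemma 2.4(b) and Jensen's inequality,
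$$\mathbb E\,\frac1B\sum_{G(x)=0}\big(\|x\|+\psi(G,x)^{1/2}\big)\le2\sqrt n\,(1+n^{1/4})\le4n,\tag{8}$$
where each zero is written as $(1,w)$.

Let $Y(\tau)$ be the left side of (7) if $(\zeta,j)$ is regular, and $0$ otherwise. Different starting zeros give different zeros of $G$, so (8) implies $\mathbb E[Y(\tau)\mid j]\le4n$ for $\tau\in T_j$. The integral
$$I=\int_{T_j}\frac{Y(\tau)}{1+(\operatorname{Re}\tau)^2}\,d\mathrm{Area}(\tau)$$
thus has mean at most $16\pi nr$. By Markov's inequality, $I\le160\pi nr$ except with probability $1/10$.

On a regular sheet, $\log\|x(\tau)\|$ and $\log\psi(\tau)$ are subharmonic, and hence so is $Y$. If $|\operatorname{Im}\tau-\theta_j|\le r$, the open disk of radius $r$ about $\tau$ lies in $T_j$. The mean value inequality on that disk gives
$$Y(\tau)\le\frac{2\big(1+(\operatorname{Re}\tau)^2\big)}{\pi r^2}\,I .$$
This proves (7). The three failure probabilities add up to $1/4$. ∎

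## 4. Secant Iteration

Let $0<\varepsilon\le1$. Choose $m$ to be the least positive integer such that
$$2^{m-1}\ge\frac{3600\,n^3d^3W^2}{\varepsilon},\qquad\text{where }W=\Lambda(1+36m^2).\tag{9}$$
Since $\kappa\le d$, we have $m=O(\log(2nd/\varepsilon))$. Put
$$h=\frac r{8m},\qquad \eta=4^{-m},\qquad \tau_k=-4m+kh+i\theta_j,\qquad F_k(w)=(g+e^{\tau_k}f)(1,w).$$
Let $L$ be the first index with $\operatorname{Re}\tau_L\ge\log(20nd/\varepsilon)$. This logarithm is less than $m$, so
$$L\le5m/h+1=O(\kappa n^2m^2).$$

**Algorithm.** Make the random choices of Section 3, and write $\zeta=[1:w^\circ]$. Set $z_k=w^\circ$ for $k\le0$. For $k=1,\dots,L$, compute
$$y_k=\sum_{l=1}^m(-1)^{l-1}\binom ml z_{k-l},\qquad z_k=S_\eta(F_k,y_k).\tag{10}$$
Return the unit vector $U(1,z_L)/\|(1,z_L)\|$. If a singular matrix occurs, report failure.

The case $m=2$ of the first formula in (10) is the usual secant predictor. The step $h$ is fixed, and no condition number is estimated during the run.

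**Theorem 4.1** (Residual)**.** *Let $\|f\|\le1$ and $0<\varepsilon\le1$. In exact arithmetic, the algorithm makes*
$$O\big(\kappa n^3\log^2(2nd/\varepsilon)\big)$$
*evaluations of $f$. With probability at least $3/4$, it returns a unit vector $x$ with $\max_i|f_i(x)|\le\varepsilon$. Repeating it until this inequality holds gives the same bound on the expected number of evaluations.*

*Proof.* Each step makes $n+1$ evaluations, which gives the count. Assume the event of Theorem 3.3, and put
$$w_k=w(\tau_k),\qquad \xi=2^{-3m-1}.$$
We prove by induction that
$$\|z_k-w_k\|\le\xi\qquad(k\le L).\tag{11}$$
By (7), we have $\|w(\tau)\|\le W$ and $\psi(\tau)\le W^2$ on the rectangle $|\operatorname{Re}\tau|\le6m$, $|\operatorname{Im}\tau-\theta_j|\le r$.

*Start.* Differentiating the equation of the path gives $w'(\tau)=-e^\tau(G')^{-1}f(x(\tau))$, where $G=g+e^\tau f$. Thus $\|w'(\tau)\|\le n\psi(\tau)e^{\operatorname{Re}\tau}$. For $k\le0$, (7) and (9) give
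$$\|w_k-w^\circ\|\le n\Lambda^2\int_{-\infty}^{-4m}(1+u^2)^2e^u\,du\le2nW^2e^{-4m}\le\xi .$$

*Prediction.* Let $1\le k\le L$, and assume (11) for smaller indices. Cauchy's estimate on disks of radius $r$ gives $\|w^{(m)}\|\le m!\,W/r^m$ on the segment $[\tau_{k-m},\tau_k]$. Hence
$$\Big\|\sum_{l=0}^m(-1)^l\binom ml w_{k-l}\Big\|=\Big\|\int_{[0,h]^m}w^{(m)}(\tau_k-t_1-\dots-t_m)\,dt\Big\|\le W\Big(\frac{hm}r\Big)^m=8^{-m}W .$$
Since $W\le2^{m-1}$, it follows that
$$\|y_k-w_k\|\le2^m\xi+8^{-m}W\le\eta .$$

*Correction.* We have $|e^{\tau_k}|\le40nd/\varepsilon$, and so $\|g+e^{\tau_k}f\|\le50nd/\varepsilon$. By Lemma 2.1(a) and the definition of $\psi$,
$$\|DF_k(w_k)^{-1}F_k(w_k+v)\|\le3nW^2\cdot\frac{50nd}\varepsilon\qquad\text{for }\|v\|\le1/d .$$
Lemma 2.1(b) now gives $\gamma(F_k,w_k)\le\gamma:=150n^2d^3W^2/\varepsilon$. By (9), $24\sqrt n\,\gamma\le2^{m-1}$. Lemma 2.3 therefore applies and yields
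$$\|z_k-w_k\|\le2^{m-1}\eta^2=\xi .$$
This proves (11).

*End.* Let $\hat x$ and $\hat z$ be the normalizations of $(1,w_L)$ and $(1,z_L)$. Then
$$|f_i(\hat x)|=|e^{-\tau_L}g_i(\hat x)|\le\varepsilon/2,\qquad \|\hat z-\hat x\|\le2\xi .$$
By Lemma 2.1(a), $|f_i(\hat z)|\le\varepsilon/2+6d\xi\le\varepsilon$. Multiplication by $U$ returns to the original coordinates.

One further evaluation checks the residual, and the expected number of runs is at most $4/3$. ∎

The output $x$ is an exact zero of the system $f_i-f_i(x)\langle\,\cdot\,,x\rangle^{d_i}$, each of whose equations is within $\varepsilon$ of $f_i$ in the Weyl norm. Theorem 4.1 thus bounds the backward error for every input, including those with multiple or nonisolated zeros.

**Remark 4.2** (Arithmetic cost)**.** Count exact arithmetic operations, comparisons, square roots, exponentials and random draws at unit cost. Apart from evaluating $f$ and $g$, a step takes $O(n^3+nm)$ operations. If $f$ is given by its coefficients, the total is $O(\kappa n^3m^2(N+m))$.

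If $f$ is a black box, the coefficients of $g$ need not be stored. The form $b_i$ of Lemma 2.5 is a Gaussian field with covariance
$$\langle x,y\rangle^{d_i}-t^{d_i}-d_it^{d_i-1}(\langle x,y\rangle-t),\qquad t=\langle x,\zeta\rangle\langle\zeta,y\rangle ,$$
which can be computed in $O(n+\log d)$ operations. Each requested value can be drawn from its conditional Gaussian law given the earlier ones. All work outside the black box is then polynomial in $\kappa$, $n$ and $\log(2d/\varepsilon)$.

We turn to the distance from a zero of $f$ itself. Only part of the zero set has to be well conditioned.

**Theorem 4.3** (Distance)**.** *Let $\|f\|\le1$, $\mu\ge1$ and $0<\delta\le1$. Suppose that $f$ has at least $(1-a)B$ simple zeros with condition number at most $\mu$. Run the algorithm once with $\varepsilon=\delta/(12nd\mu)^2$. It makes*
$$O\big(\kappa n^3\log^2(2nd\mu/\delta)\big)$$
*evaluations, and with probability at least $3/4-a$ its output is within $\delta$ of one of these zeros.*

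*Proof.* Put $\gamma=3nd^2\mu$ and $\rho=\delta/(12\gamma)$, so that $\varepsilon=\rho/(4n\mu)$. Let $\omega$ be one of the given zeros, with $\|\omega\|=1$, and let $A=Df(\omega)|_{\omega^\perp}$. For $v\in\omega^\perp$ write
$$A^{-1}f(\omega+v)=v+R(v).$$
By Lemma 2.1, (3) holds with this $\gamma$. In particular there is no zero with $0<\|v\|\le1/(4\gamma)$, so the given zeros are more than $2\rho$ apart.

Suppose $\|g\|\le10nd$, so that $\|e^{-\tau_L}g\|\le\varepsilon/2$. On the ball $\|v\|\le\rho$, the map
$$v\mapsto-R(v)-e^{-\tau_L}A^{-1}g(\omega+v)$$
has norm at most $2\gamma\rho^2+\frac32n\mu\varepsilon<\rho$. By Brouwer's theorem it has a fixed point, which gives a zero of $G=g+e^{\tau_L}f$ within $\rho$ of $\omega$.

Almost surely $G$ has exactly $B$ zeros. Hence at most $aB$ of them are farther than $\rho$ from all the given zeros of $f$. Given $U$, $g$ and $j$, the starting zero is uniform, and different regular starting zeros have different endpoints. So, with probability at least $3/4-a$, the event of Theorem 3.3 holds and $(1,w_L)$ is within $\rho$ of a given zero. By (11), the output is then within $\rho+\xi\le\delta$ of it. ∎

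If $\delta$ is a sufficiently small absolute multiple of $1/(nd^2\mu)$, a successful output is an approximate zero in Smale's sense, by the projective gamma theorem [6, Ch. 14].

**Corollary 4.4** (Perturbed systems)**.** *Let $f=\bar f+\sigma\tilde g$, where $\|\bar f\|\le1$, $0<\sigma\le1$ and $\tilde g$ is Gaussian. For $0<\delta\le1$, a point within $\delta$ of a zero of $f$ can be found with*
$$O\big(\kappa n^3\log^2(2nd/(\sigma\delta))\big)$$
*evaluations, with probability at least $2/3$ over $\tilde g$ and the algorithm.*

*Proof.* The system $f/(11nd)$ has norm at most $1$ with probability at least $19/20$. Apply Lemma 2.4(b) to $\bar f/\sigma+\tilde g$. By Markov's inequality, the expected fraction of zeros of $f/(11nd)$ with condition number above $\mu=110n^{3/2}d/\sigma$ is at most $1/100$. Theorem 4.3 gives success probability at least $\frac{19}{20}\cdot\frac34-\frac1{100}>\frac23$. ∎

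The case $\bar f=0$, $\sigma=1$ is the Gaussian model of Smale's 17th problem.

## 5. A Lower Bound

Theorem 4.1 involves no condition number, while Theorem 4.3 does. Some such restriction is necessary for every method that sees only function values.

**Theorem 5.1.** *Let $n\ge2$, $k\ge1$ and $d_1=\dots=d_n=d=(n+1)k$. Consider a randomized algorithm that makes fewer than $\binom{k+n-1}{n-1}$ evaluations. There is an input with $\|f\|\le1$ on which, with probability at least $3/4$, its output is farther than $1/(4\sqrt n)$ from every zero.*

For fixed $n$ the bound has order $d^{n-1}$. For $k=n-1$ it is at least $2^{n-1}$.

*Proof.* Take independent Gaussian forms $p_1,\dots,p_{n-1}$ of degree $k$ and $q_1,\dots,q_{n-1}$ of degree $d-k$, and an independent uniform unit linear form $\ell$. For $0\le\lambda\le1$, let
$$f=c\,\Big(p_1^{n+1},\dots,p_{n-1}^{n+1},\ \sum_iq_ip_i+\lambda\ell^d\Big).$$
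Fix $c>0$ so small that $\Pr(\|f\|\le1)\ge19/20$ for all these $\lambda$. When $\lambda>0$, every zero lies on the hyperplane $\ell=0$. We show that the algorithm learns almost nothing about $\ell$ when $\lambda$ is small.

First let $\lambda=0$, and condition on $q$ and the algorithm's random choices. The queries $x^1,x^2,\dots$ are then determined successively by the values $p(x^t)$. Let $I_t$ be the space of forms of degree $k$ vanishing at $x^1,\dots,x^t$, and let $V_t\subset\mathbb P^n$ be its zero set. If $V_t$ contained a hypersurface, all members of $I_t$ would have a common nonconstant factor. Then $I_t$ would have codimension at least
$$\binom{k+n}n-\binom{k+n-1}n=\binom{k+n-1}{n-1}>t ,$$
which is impossible. So $\dim V_t\le n-2$.

We claim that almost surely $p$ has no zero on $V_t$. We argue by induction, starting from $V_0=\emptyset$. Nothing changes if $x^t\in V_{t-1}$. Otherwise choose $\phi\in I_{t-1}$ with $\phi(x^t)=1$. From the earlier answers, choose a tuple $p^\circ$ of forms of degree $k$ that agrees with $p$ at the earlier queries and vanishes at $x^t$. Then
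$$p=p^\circ+p(x^t)\phi\ \text{ on }V_t,\qquad V_{t-1}=V_t\cap\{\phi=0\}.$$
A zero of $p$ on $V_t\setminus V_{t-1}$ would put $p(x^t)$ in the image of that set under $-p^\circ/\phi$. This image is a null set in $\mathbb C^{n-1}$, while $p(x^t)$ has a conditional Gaussian density. The claim follows.

At the end of the run, the $p_i$ and the members of $I_t$ thus have no common zero. By Macaulay's theorem, forms of degree $k$ with no common zero in $\mathbb P^n$ generate all forms of degree greater than $(n+1)(k-1)$. Hence there are forms $a_i$ of degree $d-k$ such that
$$\ell^d=\sum_ia_ip_i\qquad\text{at every query point.}\tag{12}$$

Now condition on $p$, $\ell$ and the algorithm's random choices, and let $\lambda$ vary. Given the earlier answers, $f_n(x^t)$ is Gaussian. Its variance does not depend on $\lambda$, and its mean is affine in $\lambda$. The variance is zero exactly when the functional $q\mapsto\sum_iq_i(x^t)p_i(x^t)$ is a linear combination of the earlier ones. On a run satisfying (12), the numbers $\ell(x^t)^d$ obey the same linear relation, so in that case the mean does not depend on $\lambda$ either.

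Let $P_\lambda$ be the joint law of the conditioned variables and the answers. We have shown that $P_\lambda\ge Z_\lambda P_0$, where $Z_\lambda$ is the product of the Gaussian density ratios at the steps with positive variance. Since $Z_\lambda\to1$ as $\lambda\to0$, Fatou's lemma gives $\liminf_{\lambda\to0}P_\lambda(E)\ge P_0(E)$ for every event $E$.

Let $E$ be the event that the unit output $x$ satisfies $|\ell(x)|>1/(4\sqrt n)$. Under $P_0$ the output is independent of $\ell$, so $P_0(E)\ge15/16$. Choose $\lambda>0$ with $P_\lambda(E)\ge9/10$. With probability at least $17/20$, the input has $\|f\|\le1$ and the output is farther than $1/(4\sqrt n)$ from every zero. Averaging gives the required fixed input. ∎

## 6. Concluding Discussions

A Secant iteration with a fixed step solves every normalized square homogeneous system to residual $\varepsilon$, at an expected cost polynomial in $\kappa$, $n$, $\log d$ and $\log(1/\varepsilon)$. Alpha theory determines how accurate each prediction must be, and the branch points of the solution curve determine how far one can predict. Treating these two scales separately removes the polynomial dependence on the condition number. By Theorem 5.1, a condition bound cannot be dispensed with when the goal is distance to a zero.

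The results concern complex zeros, and they assume randomization, exact arithmetic and a known bound on $\|f\|$. We have not analysed rounding errors, and we do not claim that the exponents in (2) are optimal. It remains open whether the factor $\kappa$ can be removed, and whether a good starting system, sheet and sector can be found deterministically.
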